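# ONE GAUSSIAN KERNEL IS INSTANCE-OPTIMAL AGAINST NARROW NEURAL CHANGE POINT DETECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural change point detectors rest on the expectation that a discrepancy learned from the stream will outperform a fixed kernel in high dimension. We prove that, for isotropic streams and narrow critics, there is no bounded change on which learning gains more than logarithmic factors. Let the pre-change law be uniform on the unit sphere of $\mathbb R^p$, and let the post-change law be any distribution with likelihood ratio at most $M$. Take a critic of any depth, trained online by noiseless gradient steps, whose first-layer width and window lengths total at most $\sqrt p$ divided by logarithmic factors. At average run length $\gamma$, its delay is at least of order $\min\{\gamma,1/(\Delta\log(eM))\}$, where $\Delta$ is the squared maximum mean discrepancy of one explicit Gaussian kernel. An untrained detector using that kernel has delay $O(\log\gamma/\Delta)$. The lower bound needs no hardness conjecture and no low-dimensional structure in the change. In our model of training, the threshold $\sqrt p$ is sharp, and we find the optimal exponent of $\Delta$ at every larger size $p^\alpha$ with $\alpha<1$. The same kernel is nearly optimal among rotation-invariant low-degree polynomial statistics, with no limit on width or windows.

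## 1 INTRODUCTION

In online change point detection (CPD), a stream switches from a law $P$ to a law $Q$ at an unknown time. A detector must react quickly without raising frequent false alarms. When $Q$ is unknown, a standard tool is the kernel maximum mean discrepancy (MMD) (Gretton et al., 2012; Li et al., 2019; Kalinke & Gavioli-Akilagun, 2025). Its power is known to fall as the dimension grows (Ramdas et al., 2015).

This has motivated tests that learn their test function (Liu et al., 2020; Gong et al., 2022). Our starting point is the WONDER detector of Anonymous (2027). At each arrival, it updates a neural critic by a few gradient steps on a penalized Wasserstein objective comparing two sliding windows. Its guarantees concern an exact supremum over networks, and leave the trained critic unanalyzed. That critic is warm-started, so its weights can accumulate evidence long after the samples have left the windows. In principle it could discover whichever features separate $Q$ from $P$.

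On which changes, then, does training beat a fixed kernel? A minimax analysis cannot say, because the purpose of learning is to adapt to the particular $Q$. Statistical-query bounds perturb the gradients, and so concern a different algorithm. The closest earlier result, by Barzilai & Shamir (2026), does treat unmodified stochastic gradient descent (SGD). It bounds the alignment of the weights with a hidden low-dimensional subspace, under conditions on the gradients and the step size. A general change has no such subspace. Appendix A.1 discusses further work.

We answer the question for isotropic $P$ and narrow critics. The contributions are:

1. **An information bound for gradient training:** We bound what the entire training history reveals about an arbitrary bounded change, in terms of the spherical harmonic expansion of $dQ/dP$ (Theorem 4.4). The bound holds for every depth, step size and number of inner steps.
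2. **Instance optimality of one kernel:** On the sphere, this bound is controlled by the squared MMD of a Gaussian kernel with bandwidth about $p^{-1/4}$. The corresponding untrained detector matches every narrow trained detector on every bounded change, up to logarithmic factors (Theorem 4.8). On some changes it is polynomially faster.
3. **The extent of the phenomenon:** We determine the exact exponent once the size exceeds $\sqrt p$ (Theorem 4.9). We also prove a counterpart for low-degree statistics of unlimited size (Theorem 4.6).

## 2 PROBLEM FORMULATION

The observations $z_1,z_2,\ldots\in\mathbb R^p$, with $p\ge4$, are independent. Under $\mathbb P_\tau$ they have law $P$ for $t<\tau$ and law $Q$ for $t\ge\tau$. Under $\mathbb P_\infty$ no change occurs. A detector is a possibly randomized stopping time $T$. We assess it by two criteria.

1. *Average run length (ARL):* we require $\mathbb E_\infty[T]\ge\gamma$, where $\gamma\ge3$.
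2. *Detection delay* (Pollak, 1985):
$$\mathrm D(T,Q)=\sup_{\tau:\ \mathbb P_\infty(T\ge\tau)>0}\mathbb E_\tau[T-\tau+1\mid T\ge\tau].$$

Ignoring the data already gives a delay of about $\gamma$, so every lower bound is capped at $\gamma$.

We write $\sigma$ for the uniform law on the unit sphere. An $r$-*frame* is a $p\times r$ matrix $V$ with orthonormal columns, and $\sigma_V$ is the uniform law on the unit vectors orthogonal to those columns. The constants $c,C$ are positive and absolute unless stated otherwise.

## 3 THE DETECTORS

### 3.1 Trained critics as frame detectors

Gradient training keeps the first-layer weights in the span of the previous weights and the current data. The next definition retains only this feature.

**Definition 3.1.** A *frame algorithm of size* $r<p$ starts from a random seed $\omega$ and a uniformly random $r$-frame $V_0$. These are independent of each other and of the stream. At time $t$, write
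$$z_t=V_{t-1}y_t+\rho_tu_t,\qquad \rho_t\ge0,\quad \|u_t\|=1,\quad V_{t-1}^\top u_t=0.$$
The algorithm observes $o_t=(y_t,\rho_t)$. Its *transcript* is $\mathcal T_t=(\omega,o_1,\ldots,o_t)$. It then sets
$$V_t=[V_{t-1},u_t]\,O_t,\tag{1}$$
where $O_t\in\mathbb R^{(r+1)\times r}$ has orthonormal columns and is any measurable function of $\mathcal T_t$. A *frame detector* is a stopping time of the transcript.

The algorithm has exact arithmetic, unlimited computation and unlimited memory for scalars. It may be designed with full knowledge of $P$ and $Q$. It can, however, hold only $r$ directions of the input space at a time.

WONDER uses a critic $f(z)=g_\vartheta(Wz)$ with $W\in\mathbb R^{w\times p}$, and windows of lengths $n$ and $m$. Its statistic is the difference between the two window averages of $f$. Its training objective subtracts from this a multiple of the average of $(\|\nabla f\|-1)^2$ over random interpolates of window samples.

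**Proposition 3.2.** *Suppose the initial law of $(W,\vartheta)$ is invariant under $W\mapsto WR$ for orthogonal $R$, as it is for Gaussian or random orthogonal initialization. If $r=w+n+m<p$, then WONDER is a frame detector of size $r$. This holds for any upper layers $g_\vartheta$, step sizes, penalty weight, thresholds and number of gradient steps per observation.*

The proof also covers any other loss computed from the network outputs, as well as biases and weight decay. Momentum adds $w$ to the size.

### 3.2 The kernel detector

Let $P=\sigma$. Fix $M\ge1$, and put $\lambda=2+\log M$ and $\beta=\sqrt{p/\lambda}$. Define
$$K(x,x')=\frac{\exp(\beta\langle x,x'\rangle)}{\int\exp(\beta v_1)\,\sigma(dv)},\qquad \Delta=\mathbb E_{Q\otimes Q}[K]-1.\tag{2}$$
On the sphere, $K$ is a multiple of the Gaussian kernel $\exp(-\beta\|x-x'\|^2/2)$. Since $\int K(x,x')\,\sigma(dx')=1$, the number $\Delta$ is the squared MMD between $P$ and $Q$.

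> **Algorithm 1.** Kernel detector $T_{\rm ker}$
>
> **Input:** the stream, $M$ and $\gamma$. Set $R=\lceil\log_2(2\gamma)\rceil$.
>
> 1. For each $b\in\{2,4,8,\ldots\}$, cut the stream into consecutive blocks of length $b$.
> 2. When a block ends, compute the average $U$ of $K(z_i,z_j)-1$ over its pairs $i<j$. Mark the block if $bU>40$.
> 3. Stop as soon as, for some $b$, at least $R$ blocks have ended and at least half of the last $R$ are marked.

## 4 THEORETICAL ANALYSIS

We first bound the information in a transcript and then deduce bounds on delay. The proofs are in Appendix A.2.

### 4.1 Assumptions and auxiliary results

**Assumption 4.1 (Isotropy).** $P$ is invariant under orthogonal transformations, and $P(\{0\})=0$.

**Assumption 4.2 (Bounded likelihood ratio).** $Q$ has a density $L\le M$ with respect to $P$.

Both assumptions hold throughout. The bound $M$ may grow with $p$.

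**Harmonic energies.** Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. Expanding on each sphere centered at the origin gives $L-1=\sum_{\ell\ge0}L_\ell$, where $L_\ell$ has degree $\ell$. Set $a_\ell=\mathbb E_P[L_\ell^2]$. Then $\sum_\ell a_\ell=\chi^2(Q\|P)\le M$. When $P=\sigma$, we have $a_0=0$.

**Proposition 4.3.** *Let $P=\sigma$. The kernel $K$ acts on $\mathcal H_\ell$ as multiplication by a number $\eta_\ell>0$, and $\Delta=\sum_{\ell\ge1}\eta_\ell a_\ell$. Moreover, $\eta_\ell\le(\lambda p)^{-\ell/2}$ for all $\ell$, and $\eta_\ell\ge(16\lambda p)^{-\ell/2}$ for $\ell\le p$.*

### 4.2 Information bounds

For a frame algorithm, let $\mathrm{TV}_N$ be the total variation distance between the laws of $\mathcal T_N$ under $\mathbb P_1$ and $\mathbb P_\infty$.

**Theorem 4.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge1$ be an integer, and let $k^2\lambda r/p\le\kappa\le1/8$. Every frame algorithm of size $r$ satisfies, for every $N$,*
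$$\mathrm{TV}_N^2\le C_0N\Big(1+\frac1{p\kappa^2}\Big)\sum_{\ell\ge0}(C_0\kappa)^{\min\{\ell,k\}}a_\ell.\tag{3}$$

The two terms in the parenthesis have different origins. The first is the evidence visible through a frame whose accumulated squared drift is at most $\kappa$. The second pays for the event that training produces a larger drift. They balance at $\kappa\approx p^{-1/2}$, where the weights in (3) become comparable to the eigenvalues of a Gaussian kernel.

**Corollary 4.5.** *Let $P=\sigma$. If $k^2\lambda^{3/2}r\le\sqrt p/(4C_0)$, then*
$$\mathrm{TV}_N^2\le C\lambda N\big(\Delta+M(\lambda p)^{-k/2}\big).$$

The next result drops the size restriction and restricts the polynomial degree instead.

**Theorem 4.6.** *Let $P=\sigma$, $0<\epsilon<1$ and $16\lambda d^5\le p^\epsilon$. Let $\Phi(z_1,\ldots,z_N)$ be a polynomial of total degree at most $d$ that is invariant under simultaneous rotation of its arguments. Then*
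$$(\mathbb E_1\Phi-\mathbb E_\infty\Phi)^2\le\big(\exp(NM^\epsilon\Delta^{1-\epsilon})-1\big)\operatorname{Var}_\infty\Phi.$$

For bounded $M$, invariant statistics of degree $p^{o(1)}$ therefore need $\Delta^{-1+o(1)}$ samples to shift their mean by one null standard deviation.

### 4.3 Theoretical results of CPD

In this subsection $P=\sigma$.

**Theorem 4.7 (Kernel detector).** *Algorithm 1 has ARL at least $\gamma$, and $\mathrm D(T_{\rm ker},Q)\le C\log\gamma/\Delta$.*

**Theorem 4.8 (Instance optimality).** *Suppose that $r\log^{7/2}(M\gamma)\le c\sqrt p$. For every frame detector $T$ of size $r$ with ARL at least $\gamma$, and every $Q$ with $dQ/dP\le M$,*
$$\mathrm D(T,Q)\ge c\min\Big\{\gamma,\frac1{\lambda\Delta}\Big\}.$$
*Consequently,*
$$\min\{\gamma,\mathrm D(T_{\rm ker},Q)\}\le C\log(eM)\,\log\gamma\cdot\mathrm D(T,Q).\tag{4}$$
*In particular, both bounds hold for WONDER with $r=w+n+m$.*

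The network in (4) may be tuned separately for each $Q$. The kernel detector depends only on $p$, $M$ and $\gamma$.

**Theorem 4.9 (Larger frames).** *Fix $\alpha\in[1/2,1)$. In each statement below, $p$ is sufficiently large and the constants may depend on the fixed parameters.*

*(i) Fix $M$ and $A>0$, and let $\gamma\le p^A$. Every frame detector of size at most $p^\alpha$ with ARL at least $\gamma$ satisfies*
$$\mathrm D(T,Q)\ge c\min\{\gamma,\Delta^{-2(1-\alpha)}\}.$$

*(ii) Fix $\ell\ge1$, and let $M=2$ and $\gamma=p^\ell$. There are a law $Q$ with $\Delta\asymp p^{-\ell/2}$ and a frame detector of size $\lfloor p^\alpha\rfloor$ with ARL at least $\gamma$ such that*
$$\mathrm D(T,Q)\le C\Delta^{-2(1-\alpha)-2/\ell}.$$

Thus the exponent $2(1-\alpha)$ is optimal. In particular, $\sqrt p$ in Theorem 4.8 cannot be replaced by a larger power of $p$.

**Remark 4.10 (Need for a density assumption).** Finitely supported laws $Q$ can have arbitrarily small $\Delta$. For such a law and a frozen frame of size one, $(y_1,\ldots,y_{p+1})$ lies in a fixed finite union of proper subspaces of $\mathbb R^{p+1}$. Under $P$ this event has probability zero. Assumption 4.2 therefore cannot simply be dropped.

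## 5 EXAMPLES

**Changes in low moments.** On the sphere,
$$a_1=p\|\mathbb E_Qz\|^2,\qquad a_2=\tfrac12p(p+2)\|\mathbb E_Qzz^\top-I/p\|_F^2.$$
Higher energies measure the new information in higher moments. By Proposition 4.3 and Theorem 4.8, each additional order is discounted by a factor of about $\sqrt p$, and narrow training cannot remove this discount.

**A polynomial advantage for the kernel.** Fix $M$ and $\ell\ge3$. Let $Q$ have the same moments as $\sigma$ below order $\ell$, with $a_\ell\ge c\chi^2$, where $\chi^2=\chi^2(Q\|P)$. Its density may depend on all $p$ coordinates. For $r\le\sqrt p$ and large $p$, apply Theorem 4.4 with $k=\ell$ and $\kappa=\ell^2\lambda r/p$. Together with Lemma A.3 and Theorem 4.7, this gives
$$\mathrm D(T,Q)\gtrsim\min\Big\{\gamma,\frac{p^{\ell-1}}{r^{\ell-2}\chi^2}\Big\},\qquad \mathrm D(T_{\rm ker},Q)\lesssim\frac{p^{\ell/2}\log\gamma}{\chi^2}.$$
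For example, take $\ell=4$, $\chi^2\asymp1$, bounded $r$ and $\gamma=p^3$. The trained detector needs order $p^3$ observations, while the kernel needs $O(p^2\log p)$.

## 6 DISCUSSION

**Conclusion.** For a uniform pre-change law, one Gaussian MMD limits how fast any narrow trained critic can detect any bounded change. An untrained detector attains this limit up to logarithmic factors.

**Limitations.** If $P$ has preferred directions, a critic can learn them before the change, and nothing here limits that benefit. Definition 3.1 does not cover first layers as wide as the input, convolutions, or coordinatewise optimizers such as Adam. The experiments of Anonymous (2027) lie outside our regime. The comparison concerns delay only: Algorithm 1 is calibrated to $P$ and uses blocks of length about $1/\Delta$. Finally, the detector in Theorem 4.9(ii) uses exhaustive search. We do not know whether ordinary gradient training can match it.

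## A APPENDICES

### A.1 Related work

Algorithm 1 combines a classical Sobolev test of uniformity (Giné, 1975) with majority voting, and its analysis is standard. The new result is the matching lower bound for each $Q$. Earlier optimality results concern specified families of alternatives (Cutting et al., 2017; Jiang & Pham, 2025), or the worst case at a given MMD (Kalinke & Gavioli-Akilagun, 2025). Domingo-Enrich & Mroueh (2021) separate neural and kernel discrepancies as population quantities. Theorem 4.8 limits how far narrow online training can exploit such a separation.

Rotation invariance has long been used for learning lower bounds (Ng, 2004; Abbe & Boix-Adserà, 2022). Comparing training with a run on uninformative data appears in Abbe & Sandon (2020). Malach et al. (2021) relate successful gradient descent to weak learning by kernels. These gradient-descent bounds use noisy or approximate gradients. Barzilai & Shamir (2026) handle exact gradients for multi-index targets by splitting the weights into a drift and a martingale. We use this split as well. Our argument applies it after conditioning on a whole surrogate transcript, and controls all traceless tensors in place of one subspace. Memory lower bounds (Dudeja & Hsu, 2024; Garg et al., 2026) need no invariance, but they count stored bits and treat specific planted models.

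The rates $p^{\ell-1}$ and $p^{\ell/2}$ in Section 5 are familiar from single-index learning (Ben Arous et al., 2021; Damian et al., 2024). Joshi et al. (2025) organize them by spherical harmonics. The proof of Theorem 4.6 uses the low-degree method (Kunisky et al., 2019) in the samplewise form of Brennan et al. (2021).

### A.2 Technical lemmas and missing proofs

#### A.2.1 Proofs for Sections 3 and 4.1

*Proof of Proposition 3.2.* Replace the initial $W$ by $WR$, with $R$ uniformly random and independent. This does not change the law of the initialization. It lets us write $W=BV_0^\top$ with $V_0$ uniform and independent of $(B,\vartheta)$. Put $B$, the initial $\vartheta$ and all interpolation randomness into the seed.

We maintain the following invariant. The rows of $W$ and the window samples lie in the span of $V_t$. Their coordinates in that frame, and $\vartheta$, are functions of $\mathcal T_t$.

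At time $t$, the new sample has the known coordinates $(y_t,\rho_t)$ in $[V_{t-1},u_t]$. Let $Z$ have the window samples as its columns. Since $\nabla f(z)=W^\top\nabla g_\vartheta(Wz)$, the objective and the statistic are functions of the seed and of $(\vartheta,WW^\top,WZ)$. By the chain rule, the gradient in $W$ is $G_1W+G_2Z^\top$, where $G_1,G_2$ are functions of the same quantities. So is the gradient in $\vartheta$.

Every gradient step therefore keeps the rows of $W$ in the span of $[V_{t-1},u_t]$, with known coordinates. At most $r$ vectors need to be retained. Choose $O_t$ so that its range contains their coordinate vectors. ∎

*Proof of Proposition 4.3.* The Funk–Hecke formula gives $\eta_\ell=I_{p/2-1+\ell}(\beta)/I_{p/2-1}(\beta)>0$, where $I_\nu$ is the modified Bessel function. The formula for $\Delta$ follows. For $\ell\ge1$, the Bessel recurrence reads
$$\frac{\eta_{\ell-1}}{\eta_\ell}=\frac{p+2\ell-2}{\beta}+\frac{\eta_{\ell+1}}{\eta_\ell}.$$
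Hence $\eta_\ell/\eta_{\ell-1}\le\beta/p\le1$. Substituting this back gives $\eta_\ell/\eta_{\ell-1}\ge\beta/(4p)$ for $\ell\le p$. Finally, $\eta_0=1$ and $\beta/p=(\lambda p)^{-1/2}$. ∎

#### A.2.2 Proofs for Section 4.2

Lemma A.1 shows that a frame built with little drift has small contraction with every traceless tensor. Lemma A.2 converts this into a bound on what the frame reveals. Theorem 4.4 follows by applying both to a surrogate process.

A symmetric tensor $F$ on $\mathbb R^p$ is *traceless* if contracting two of its slots with the identity gives zero. Its Frobenius norm is $\|F\|$. For a vector or matrix $B$, the tensor $F[B^{\otimes j}]$ results from applying $B^\top$ in $j$ slots and leaving the others free. Fixing some slots of a traceless tensor leaves it traceless in the remaining slots. A mean-square bound for order $j$ therefore extends to higher orders, by summing over the free indices.

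**Lemma A.1.** *Let $r\le p/2$, and let $u_1,\ldots,u_J$ be random unit vectors. Given its predecessors, suppose that $u_s$ has density at most $2M$ with respect to the uniform law on the unit sphere of a subspace of codimension at most $r$. The subspace may depend on the predecessors. Suppose the conditional means $\mu_s$ satisfy $\sum_s\|\mu_s\|^2\le\kappa$ almost surely.*

*Let $V=\sum_su_sc_s^\top$, where the $c_s\in\mathbb R^r$ are deterministic and $\sum_sc_sc_s^\top=I_r$. Then every traceless $F$ of order at least $j$ satisfies*
$$\big(\mathbb E\|F[V^{\otimes j}]\|^2\big)^{1/2}\le\big(\sqrt\kappa+Cj\sqrt{\lambda r/p}\big)^j\|F\|.$$

*Proof.* Put $\theta=\sqrt{2\lambda r/p}$ and $\xi_s=u_s-\mu_s$.

**Step 1: one vector.** Condition on the predecessors of $u_s$, and drop the index $s$. Let $g$ be a standard Gaussian vector in the relevant subspace $E$. Let $G$ be a unit traceless tensor of order $i\ge1$.

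Contracting two slots of $G$ with the projector onto $E$ equals minus the contraction with the projector onto $E^\perp$. The latter projector has Frobenius norm at most $\sqrt r$. The Wick formula (Fact A.4) gives
$$\mathbb E\,G[g^{\otimes i}]^2\le\sum_{b\le i/2}\frac{(i!)^2r^b}{(i-2b)!\,4^b(b!)^2}\le\frac43(i!)^2r^{i-1}.$$
The length and direction of $g$ are independent, and $\mathbb E\|g\|^2\ge p/2$. Also $(2M)^{1/\lambda}\le3$. Gaussian hypercontractivity now yields
$$\|G[u^{\otimes i}]\|_{L^2}\le\|G[u^{\otimes i}]\|_{L^\lambda}\le3(2/p)^{i/2}\|G[g^{\otimes i}]\|_{L^\lambda}\le\frac{4\,i!\,\theta^i}{\sqrt r}.$$

The case $i=1$ shows that $\|\mu\|\le4\theta/\sqrt r$. In the binomial expansion of $G[(u-\mu)^{\otimes i}]$, the term with $b$ factors of $\mu$ therefore has $L^2$ norm at most $4\,i!\,\theta^i4^b/(b!\sqrt r)$. This includes the term $b=i$. With $C_1=4e^4$, we obtain
$$\|G[\xi^{\otimes i}]\|_{L^2}\le C_1\,i!\,\theta^i/\sqrt r.\tag{A.1}$$

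**Step 2: the martingale part.** Let $X_t=\sum_{s\le t}\xi_sc_s^\top$. Let $m_j$ be the supremum of $(\mathbb E\|F[X_t^{\otimes j}]\|^2)^{1/2}$ over $t$ and over unit traceless $F$ of order $j$. Thus $m_0=1$. For $j\ge1$, telescoping gives
$$F[X_t^{\otimes j}]=\sum_{i=1}^j\binom ji\operatorname{Sym}\sum_{s\le t}x_{s,i}\otimes c_s^{\otimes i},\qquad x_{s,i}=F[X_{s-1}^{\otimes(j-i)}\otimes\xi_s^{\otimes i}].$$
Here $\operatorname{Sym}$ is symmetrization, which does not increase the norm. We claim that
$$\mathbb E\Big\|\sum_{s\le t}x_{s,i}\otimes c_s^{\otimes i}\Big\|^2\le\sum_{s\le t}\|c_s\|^2\,\mathbb E\|x_{s,i}\|^2.\tag{A.2}$$
For $i=1$, the summands are martingale differences. For $i\ge2$, use $\|c_s\|\le1$ to get the pointwise bound
$$\sum_{s,s'}\langle x_{s,i},x_{s',i}\rangle\langle c_s,c_{s'}\rangle^i\le\sum_s\|x_{s,i}\|^2\sum_{s'}\langle c_s,c_{s'}\rangle^2\le\sum_s\|x_{s,i}\|^2\|c_s\|^2.$$
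This proves (A.2).

Apply (A.1) conditionally to each coordinate of $x_{s,i}$. It gives $\mathbb E\|x_{s,i}\|^2\le(C_1i!\,\theta^im_{j-i})^2/r$. Since $\sum_s\|c_s\|^2=r$,
$$\frac{m_j}{j!\,\theta^j}\le C_1\sum_{i=0}^{j-1}\frac{m_i}{i!\,\theta^i}.$$
By induction, $m_j\le j!\,((1+C_1)\theta)^j$.

**Step 3: the drift.** Write $V=X_J+Y$, where $Y=\sum_s\mu_sc_s^\top$. Cauchy–Schwarz gives $\|Y\|_{\rm op}\le\sqrt\kappa$ almost surely. For unit $F$, expanding $(X_J+Y)^{\otimes j}$ bounds the quantity in the lemma by
$$\sum_{i=0}^j\binom ji\kappa^{(j-i)/2}m_i\le\big(\sqrt\kappa+(1+C_1)j\theta\big)^j.\qquad∎$$

For an $r$-frame $V$, put $q=p-r$ and define
$$\Pi_V^0f(Vy+\rho u)=\int f(Vy+\rho u')\,\sigma_V(du'),$$
$$\Pi_V^1f(Vy+\rho u)=q\int\langle u,u'\rangle f(Vy+\rho u')\,\sigma_V(du').$$
These operators extract the harmonic components of degree $0$ and $1$ in $u$. They are the isotypic projections for the trivial and standard representations of the group $O(q)$ that fixes $V$. Hence they preserve every invariant subspace, including each $\mathcal H_\ell$, and they are orthogonal for every invariant inner product.

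Each $h\in\mathcal H_\ell$ has the form $F[x^{\otimes\ell}]$ with $F$ traceless. Let $F_h$ be the positive multiple of $F$ with $\|F_h\|=\|h\|_{L^2(\sigma)}$.

**Lemma A.2.** *Let $\iota\in\{0,1\}$, $1\le j\le\ell-\iota$ and $j+r\le p/8$. For every $r$-frame $V$ and every $h\in\mathcal H_\ell$,*
$$\|\Pi_V^\iota h\|^2\le C^j\Big(\|F_h[V^{\otimes j}]\|^2+\Big(\frac{j+r}p\Big)^j\|h\|^2\Big).$$

*Proof.* We use the Fischer inner product on polynomials (Fact A.5), scaled to agree with that of $L^2(\sigma)$ on $\mathcal H_\ell$. Write $x=Vy+v$ with $V^\top v=0$. Split $h=\sum_ah_a$ according to the degree $a$ in $y$. The pieces are orthogonal.

The tensor of $h_a$ is supported on index tuples with exactly $a$ indices in the span of $V$. By symmetry,
$$\|F_h[V^{\otimes j}]\|^2=\sum_a\frac{\binom aj}{\binom\ell j}\|h_a\|^2.\tag{A.3}$$

Let $H=\Pi_V^\iota h$ and $H_a=\Pi_V^\iota h_a$. Then $H_a$ vanishes unless $a=\ell-\iota-2b$ for an integer $b\ge0$. In that case it equals $\|v\|^{2b}$ times a polynomial that is homogeneous of degree $\iota$ in $v$. Since $H$ is harmonic,
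$$\nabla_y^2H_a+\nabla_v^2H_{a-2}=0.$$
By Fact A.5, for such $a\ge2$,
$$\|\nabla_y^2H_a\|^2\le a(a+r)\|H_a\|^2,$$
$$\|\nabla_v^2H_{a-2}\|^2=(\ell-a+2-\iota)(\ell-a+\iota+q)\|H_{a-2}\|^2.$$
Therefore
$$\|H_{a-2}\|^2\le\frac{a(a+r)}{(\ell-a+1)(\ell-a+q)}\|H_a\|^2.\tag{A.4}$$

**Case $\ell\le24j$.** At $a=\ell-\iota-2b$, the ratio in (A.4) is at most $\ell(\ell+r)/((b+1)q)$. Summing over $b$ gives
$$\|H\|^2\le\exp\big(\ell(\ell+r)/q\big)\|H_{\ell-\iota}\|^2\le C^j\|h_{\ell-\iota}\|^2.$$
The weight of $\|h_{\ell-\iota}\|^2$ in (A.3) is at least $1/(j+1)$, which proves this case.

**Case $\ell>24j$.** For $a\le\ell/3$, the ratio in (A.4) is at most $\zeta=\frac12\min\{1,(\ell+r)/q\}$. Put $s=\lfloor\ell/12\rfloor$, so that $s\ge\ell/24>j$. For $a<\ell/6$ we have $\|H_a\|^2\le\zeta^s\|H_{a+2s}\|^2$. Thus $H_{\rm low}=\sum_{a<\ell/6}H_a$ satisfies $\|H_{\rm low}\|^2\le\zeta^s\|H\|^2$, where
$$\zeta^s\le2^{-\ell/24}\Big(\frac{\ell+r}q\Big)^j\le\Big(\frac{j+r}q\cdot\frac\ell j\,2^{-\ell/(24j)}\Big)^j\le\Big(\frac{C(j+r)}p\Big)^j.$$

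Let $h_{\rm high}=\sum_{a\ge\ell/6}h_a$. Then
$$\|H\|^2=\langle h,H\rangle\le\|h_{\rm high}\|\,\|H\|+\|h\|\,\|H_{\rm low}\|,$$
so $\|H\|\le\|h_{\rm high}\|+\zeta^{s/2}\|h\|$. For $a\ge\ell/6$, the weight in (A.3) is at least $((a-j)/\ell)^j\ge8^{-j}$. Hence $\|h_{\rm high}\|^2\le8^j\|F_h[V^{\otimes j}]\|^2$. ∎

*Proof of Theorem 4.4.* Under $\mathbb P_\infty$, given the past, the pair $(o_t,u_t)$ has law $\pi\otimes\sigma_{V_{t-1}}$. By isotropy, $\pi$ is a fixed law. Under $\mathbb P_1$, the pair has density $L(V_{t-1}y_t+\rho_tu_t)$ with respect to this product. Define
$$\delta_t=\int L(V_{t-1}y_t+\rho_tu)\,\sigma_{V_{t-1}}(du)-1,$$
$$b_t=\int u\,L(V_{t-1}y_t+\rho_tu)\,\sigma_{V_{t-1}}(du).$$

**Step 1: a surrogate law $\mathbb S$.** Draw $\omega$ and $V_0$ as usual. At time $t$, draw $o_t\sim\pi$ independently of the past. Call the step *regular* if
$$\delta_t\ge-\tfrac12\qquad\text{and}\qquad4\sum_{s\le t}\|b_s\|^2\le\kappa.$$
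At a regular step, draw $u_t$ with density $L(V_{t-1}y_t+\rho_t\,\cdot)/(1+\delta_t)$ with respect to $\sigma_{V_{t-1}}$. At any other step, draw it from $\sigma_{V_{t-1}}$. Update the frame by (1).

The transcript has the same law under $\mathbb S$ as under $\mathbb P_\infty$. Every conditional density of $u_t$ is at most $2M$. Its conditional mean $\mu_t$ has norm at most $2\|b_t\|$ at regular steps and is zero otherwise. Hence $\sum_t\|\mu_t\|^2\le\kappa$.

**Step 2: distance to the true law.** Let
$$\Sigma_0=\sum_{t\le N}\mathbb E_{\mathbb S}\delta_t^2,\qquad\Sigma_1=\sum_{t\le N}\mathbb E_{\mathbb S}\|b_t\|^2.$$
Let $\mathcal G$ be the event that the first $N$ steps are regular. Markov's inequality gives $\mathbb S(\mathcal G^c)\le4\Sigma_0+4\Sigma_1/\kappa$.

On $\mathcal G$, the law of $(\omega,V_0,(o_t,u_t)_{t\le N})$ under $\mathbb P_1$ has density $\prod_t(1+\delta_t)$ with respect to $\mathbb S$. On that event,
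$$1-\prod_t(1+\delta_t)\le-\sum_t\log(1+\delta_t)\le\Big|\sum_t\delta_t\Big|+\sum_t\delta_t^2.$$
Under $\mathbb S$, the $\delta_t$ are martingale differences, because $\mathbb E_PL=1$. Passing from the full process to the transcript cannot increase total variation, so
$$\mathrm{TV}_N\le\sqrt{\Sigma_0}+5\Sigma_0+4\Sigma_1/\kappa.\tag{A.5}$$

**Step 3: conditioning on the whole transcript.** Under $\mathbb S$, the law of each $o_t$ does not depend on the past. Conditioning on all of $\mathcal T_N$ therefore leaves $V_0$ uniform and leaves the successive conditional laws of the $u_t$ unchanged. It also fixes every $O_t$. Iterating (1) gives
$$V_t=[V_0,u_1,\ldots,u_t]\,\Gamma_t,$$
where $\Gamma_t$ is now a deterministic matrix with orthonormal columns. Each column of $V_0$ is uniform on the unit sphere orthogonal to the earlier columns.

Lemma A.1 thus applies to the columns of $[V_0,u_1,\ldots,u_t]$, with the rows of $\Gamma_t$ as coefficients. For $j\le k$, the hypothesis on $\kappa$ gives
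$$\mathbb E_{\mathbb S}\|F[V_t^{\otimes j}]\|^2\le(C\kappa)^j\|F\|^2.$$
It also gives $(j+r)/p\le2k^2r/p\le\kappa\le1/8$. Apply Lemma A.2 with $j=\min\{\ell,k\}-\iota$. For an absolute $C_2\ge1$, every $\ell\ge\iota$ and every $h\in\mathcal H_\ell$,
$$\mathbb E_{\mathbb S}\|\Pi_{V_t}^\iota h\|^2\le(C_2\kappa)^{\min\{\ell,k\}-\iota}\|h\|^2.\tag{A.6}$$
When the exponent is zero, this holds because $\Pi_{V_t}^\iota$ is a projection.

**Step 4: summation.** Given the past, the means of $\delta_t^2$ and $\|b_t\|^2$ are
$$\|\Pi^0_{V_{t-1}}(L-1)\|_{L^2(P)}^2\qquad\text{and}\qquad q^{-1}\|\Pi^1_{V_{t-1}}(L-1)\|_{L^2(P)}^2.$$
Different degrees remain orthogonal after projection, and $\Pi_V^1L_0=0$. Apply (A.6) on each sphere and integrate over the radius. With $\Lambda=\sum_\ell(C_2\kappa)^{\min\{\ell,k\}}a_\ell$, this yields
$$\Sigma_0\le N\Lambda,\qquad\Sigma_1\le\frac{2N\Lambda}{p\kappa}.$$
Put $x=N\Lambda(1+1/(p\kappa^2))$. By (A.5), $\mathrm{TV}_N\le\min\{1,\sqrt x+8x\}\le9\sqrt x$. Take $C_0=\max\{81,C_2\}$. ∎

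*Proof of Corollary 4.5.* Take $\kappa=1/(4C_0\sqrt{\lambda p})$, which is admissible in Theorem 4.4. Then $1+1/(p\kappa^2)\le C\lambda$. By Proposition 4.3, the terms with $\ell<k$ in the sum in (3) total at most $\Delta$. The remaining terms total at most $M(\lambda p)^{-k/2}$. ∎

*Proof of Theorem 4.6.* Let $R$ be uniform on $SO(p)$, and let $\bar L=\mathbb E_R\prod_{t\le N}L(Rz_t)$. By invariance,
$$\mathbb E_1\Phi-\mathbb E_\infty\Phi=\langle\Phi-\mathbb E_\infty\Phi,\bar L\rangle_{L^2(P^{\otimes N})}.$$
The centered polynomial lies in the span of the products $\prod_{t\in S}h_t(z_t)$ with $1\le|S|\le d$ and $h_t\in\mathcal H_1\oplus\cdots\oplus\mathcal H_d$. The projection of $\bar L$ onto this span has squared norm
$$\sum_{j=1}^d\binom Nj\mathbb E_RX^j,\qquad X=\sum_{\ell=1}^d\langle L_\ell,L_\ell\circ R\rangle.$$

Multilinear monomials are harmonic, so $\dim\mathcal H_\ell\ge\binom p\ell\ge(p/d)^\ell$ for $\ell\le d$. For $j\le d$, Fact A.6, Proposition 4.3 and Hölder's inequality give
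$$\|X\|_{L^j}\le\sum_{\ell=1}^d\Big(\frac{d^{5/2}}{\sqrt p}\Big)^\ell a_\ell\le\sum_{\ell=1}^d\eta_\ell^{1-\epsilon}a_\ell\le M^\epsilon\Delta^{1-\epsilon}.$$
The middle step uses $16\lambda d^5\le p^\epsilon$. The squared norm is thus at most $\exp(NM^\epsilon\Delta^{1-\epsilon})-1$. Cauchy–Schwarz completes the proof. ∎

#### A.2.3 Proofs for Section 4.3

We repeatedly use a union bound for majority votes. Among $R$ independent events of probability at most $1/16$, at least half occur with probability at most $2^R16^{-R/2}=2^{-R}$.

*Proof of Theorem 4.7.* The denominator in (2) is at least one, and $\int e^{tv_1}\sigma(dv)\le e^{t^2/(2p)}$. For each $x'$,
$$\mathbb E_QK(z,x')^2\le\big(M\,\mathbb E_\sigma e^{2\lambda\beta\langle z,x'\rangle}\big)^{1/\lambda}\le e^3<25.$$
Since $\mathbb E_{Q\otimes Q}K\ge1$, also $\mathbb E_{Q\otimes Q}(K-1)^2<25$. In particular, $\Delta<5$.

By Proposition 4.3, $K-1$ is a positive semidefinite kernel. Its integral operator $\mathcal K$ on $L^2(Q)$ has norm at most $5$. Hence $\|\mathcal K1\|^2\le5\langle1,\mathcal K1\rangle=5\Delta$. For a block drawn from $Q$, the variance formula for U-statistics gives
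$$\mathbb E[bU]=b\Delta,\qquad\operatorname{Var}(bU)\le20b\Delta+100.$$
This includes the case $Q=P$, where $\Delta=0$. By Chebyshev's inequality, a null block is marked with probability at most $1/16$. A post-change block with $b\Delta\ge400$ is unmarked with probability at most $1/16$.

At most $t$ blocks end by time $t$, so $\mathbb P_\infty(T_{\rm ker}\le t)\le t2^{-R}$. Summing the tail gives $\mathbb E_\infty T_{\rm ker}\ge2^{R-1}\ge\gamma$.

For the delay, take a power of two $b\in[400/\Delta,800/\Delta]$. Successive disjoint groups of $R$ complete post-change blocks are independent of each other and of the past. Each group triggers an alarm with probability at least $1/2$. The delay is therefore at most $b+2Rb$. ∎

The next lemma uses the block argument of Lai (1998).

**Lemma A.3.** *Suppose that $\mathrm{TV}_N^2\le N\varepsilon$ for all $N$ and all frame algorithms of size $r$. Then every frame detector of size $r$ with ARL at least $\gamma$ has $\mathrm D(T,Q)\ge\min\{\gamma,1/\varepsilon\}/32$.*

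*Proof.* Let $N=\lfloor\min\{\gamma,1/\varepsilon\}/16\rfloor$. The case $N=0$ is immediate, since $\mathrm D\ge1$. Otherwise there is a $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$ and
$$\mathbb P_\infty(T<\tau+N\mid T\ge\tau)\le1/4.$$
If there were none, we would have $\mathbb P_\infty(T>iN)\le(3/4)^i$ for all $i$, and so $\mathbb E_\infty T\le4N<\gamma$.

Before the change, $V_t$ is uniform and independent of $\mathcal T_t$. This follows by induction: given $\mathcal T_t$, the matrix $[V_{t-1},u_t]$ is a uniform $(r+1)$-frame and $O_t$ is fixed. Conditionally on $\mathcal T_{\tau-1}$, the continuation is therefore again a frame algorithm of size $r$, and it has $\mathrm{TV}_N\le1/4$. Hence $\mathbb P_\tau(T\ge\tau+N\mid T\ge\tau)\ge1/2$, which gives $\mathrm D(T,Q)\ge(N+1)/2$. ∎

*Proof of Theorem 4.8.* Take $k=\lceil\log_2(M\gamma)\rceil\ge2$. Both $k$ and $\lambda$ are at most $3\log(M\gamma)$, so Corollary 4.5 applies when $c$ is small enough. Since $p\ge4$,
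$$\lambda M(\lambda p)^{-k/2}\le M2^{-k}\le1/\gamma.$$
Lemma A.3 with $\varepsilon=C(\lambda\Delta+1/\gamma)$ proves the lower bound. Theorem 4.7 then gives (4). Proposition 3.2 gives the statement about WONDER. ∎

*Proof of Theorem 4.9.* **(i)** Take $k=\lceil A/(1-\alpha)\rceil$ and $\kappa=k^2\lambda p^{\alpha-1}$. Then $p\kappa^2\ge1$, and $\kappa\le1/8$ for large $p$. Put $\nu=2(1-\alpha)\in(0,1]$. For $1\le\ell<k$, Proposition 4.3 gives
$$p^{-(1-\alpha)\ell}a_\ell\le M^{1-\nu}(p^{-\ell/2}a_\ell)^\nu\le C\Delta^\nu.$$
The terms with $\ell\ge k$ in the sum in (3) total at most $Cp^{-A}\le C/\gamma$. Apply Lemma A.3 with $\varepsilon=C(\Delta^\nu+1/\gamma)$.

**(ii)** *The change.* Let $Z_\ell$ be the orthonormal polynomial of degree $\ell$, with positive leading coefficient, for the law of $x_1$ under $\sigma$. The moments of $\sqrt p\,x_1$ converge to the Gaussian moments. This has two consequences for large $p$:

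- The polynomial $Z_\ell(t/\sqrt p)$ converges coefficientwise to a normalized Hermite polynomial. Thus $Z_\ell(t)\asymp(\sqrt p\,t)^\ell$ for $t\ge C/\sqrt p$.
- Polynomials $f(x_1)$ of degree at most $\ell$ satisfy $\|f\|_{L^4}\le C\|f\|_{L^2}$. By Hölder's inequality, $\|f\|_{L^1}\ge c\|f\|_{L^2}$.

The $L^1$ distance from $Z_\ell$ to the polynomials of lower degree is therefore at least $c$. By duality, there is a function $\psi$ with $|\psi|\le1$ that is orthogonal to those polynomials and has $c_0:=\mathbb E_\sigma[\psi Z_\ell]\ge c$.

Set $L(x)=1+\psi(x_1)$. Then $a_j=0$ for $j<\ell$, $a_\ell=c_0^2$ and $\sum_ja_j\le1$. Hence $\Delta\asymp p^{-\ell/2}$. For unit vectors $v$, the Funk–Hecke formula gives
$$\mathbb E_QZ_\ell(\langle v,z\rangle)=c_0\,Z_\ell(v_1)/Z_\ell(1).$$

*The detector.* Let $r=\lfloor p^\alpha\rfloor$, and keep $V_t=V_0$ for all $t$. Let $\mathcal N$ be a $1$-net of the unit sphere of $\mathbb R^r$ with at most $3^r$ points. With probability at least $1-e^{-cr}$, the first row of $V_0$ has norm at least $\frac12\sqrt{r/p}$. On this event, some $s\in\mathcal N$ has $(V_0s)_1\ge\frac14\sqrt{r/p}$.

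For this $s$, the observed quantity $Z_\ell(\langle s,y_t\rangle)$ has post-change mean at least $2\mu$, where $\mu=c(r/p)^{\ell/2}$. For every $s$, its null mean is zero. Its variance is at most $2$ under either law.

Divide the stream into blocks, each consisting of $4r$ groups of $\lceil32/\mu^2\rceil$ samples. The block length is $N=O(r(p/r)^\ell)$. Stop after a block if, for some $s\in\mathcal N$, at least half of the group averages exceed $\mu$. In any case, stop at time $2\gamma$.

By Chebyshev's inequality and the majority bound, a null block causes an alarm with probability at most $3^r2^{-4r}$. For large $p$, the ARL is therefore at least $\gamma$. Given $T\ge\tau$, the frame is still uniform. The first complete post-change block then meets the alarm condition with probability at least $1-e^{-cr}-2^{-4r}$. Consequently,
$$\mathrm D(T,Q)\le2N+2\gamma(e^{-cr}+2^{-4r})\le Cp^{\alpha+(1-\alpha)\ell}\le C\Delta^{-2(1-\alpha)-2/\ell}.\qquad∎$$

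### A.3 External statements

**Fact A.4** (Janson, 1997). Let $g$ be a standard Gaussian vector in a Euclidean space, and let $G$ be a symmetric tensor of order $i$ on that space. Write $\operatorname{tr}^bG$ for the contraction of $b$ pairs of slots. Then
$$\mathbb E\,G[g^{\otimes i}]^2=\sum_{b\le i/2}\frac{(i!)^2\,\|\operatorname{tr}^bG\|^2}{(i-2b)!\,4^b(b!)^2}.$$
Every polynomial $f$ of degree at most $i$ satisfies $\|f(g)\|_{L^s}\le(s-1)^{i/2}\|f(g)\|_{L^2}$ for $s\ge2$.

**Fact A.5** (see Dai & Xu, 2013, Chapter 1, which also contains the Funk–Hecke formula). The Fischer inner product $\langle f,g\rangle=(f(\partial)g)(0)$ is orthogonally invariant. On $\mathcal H_\ell$ it is proportional to the inner product of $L^2(\sigma)$. Multiplication by a coordinate is adjoint to differentiation in that coordinate. For any group $x$ of $n$ variables, it follows that
$$\|\nabla_x^2f\|^2=\langle f,\|x\|^2\nabla_x^2f\rangle.$$
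Every polynomial is an orthogonal sum of terms $\|x\|^{2b}S$, where $S$ is harmonic and homogeneous of some degree $i$ in $x$. On such a term, $\|x\|^2\nabla_x^2$ acts as multiplication by $2b(2b+2i+n-2)$.

**Fact A.6.** Let $R$ be uniform on $SO(p)$, let $h\in\mathcal H_\ell$ with $1\le\ell\le p-2$, and let $f(R)=\langle h,h\circ R\rangle$. Then, for $j\ge2$,
$$\|f\|_{L^2}=\frac{\|h\|^2}{\sqrt{\dim\mathcal H_\ell}},\qquad\|f\|_{L^j}\le(j-1)^{2\ell}\|f\|_{L^2}.$$
The identity is Schur orthogonality. For the inequality, $SO(p)$ has Ricci curvature $(p-2)/4$ in the Hilbert–Schmidt metric (Meckes, 2019), and $f$ is a Laplace eigenfunction with eigenvalue $-\ell(\ell+p-2)/2$. Hypercontractivity of the heat semigroup (Bakry et al., 2014, Chapter 5) gives the factor $(j-1)^{\ell(\ell+p-2)/(p-2)}$, which is at most $(j-1)^{2\ell}$.
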